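# A short proof for the robust Kalman–Bucy filtering problem

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ji, Kong and Sun studied minimax mean square estimation, at a fixed time, for a Kalman–Bucy model whose signal has an unknown bounded adapted drift. We give a short proof, in every dimension, of their main result: a least favorable measure exists, the conditional mean under it is the optimal estimator, and this mean solves a filtering equation whose gain is given by the conditional covariance. The saddle point comes from one weak compactness argument, Bayes' formula and Fatou's lemma. Neither a minimax theorem nor Komlós' theorem is used. The original paper also asserts that the conditional law is Gaussian with deterministic covariance. A scalar example shows that this assertion is false and that the gain cannot in general be taken deterministic.

**Key words.** Kalman–Bucy filter, drift uncertainty, least favorable measure, saddle point, minimum mean square estimator, sublinear operator.

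## 1 Introduction

The filter of Kalman and Bucy [9] computes the best mean square estimate of a linear signal $x$ from a noisy linear observation $m$ when the probability law is known. If the law is only known to lie in a set $\mathcal P$, one can minimize the largest possible error instead:

$$\inf_\zeta\ \sup_{P'\in\mathcal P}E_{P'}\|x_t-\zeta\|^2 .$$

Here $\zeta$ depends on the observations up to time $t$. Ji, Kong and Sun [6] take for $\mathcal P$ the $k$-ignorance model of Chen and Epstein [2]. Their main result [6, Theorems 3.2 and 3.3] reduces the problem to filtering under a single measure $P^{\theta^*}\in\mathcal P$.

Their proof constructs $P^{\theta^*}$ by Komlós' theorem and uniform integrability. It then exchanges the infimum and the supremum by a minimax theorem, and checks admissibility of the filter by a moment estimate for stochastic differential equations. To conclude that the filter is minimax, this route also needs the existence of a minimax estimator. That is proved in [7, Theorem 3.6], under a stability assumption, by a further compactness argument. The extension to convex operators in [8] again uses Komlós' theorem and a minimax theorem. Zhang and Xiong [12] treat a nonlinear model with time-integrated loss by a minimax theorem and backward stochastic differential equations.

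We prove the saddle point inequality directly. We maximize the least mean square error over the densities, mix the maximizer with an arbitrary competitor, and let the weight of the competitor tend to zero. This gives the minimax identity and the existence, uniqueness and form of the optimal estimator together. No result of [2, 6, 7, 8] is used. The classical filtering equation for a fixed measure enters only at the end, to write the conditional mean in differential form.

The ingredients have earlier sources. Verdú and Poor [11] showed that, under convexity and a regularity condition, the best response to a least favorable model is minimax. Our mixing argument is an instance of their principle, in which Bayes' formula and Fatou's lemma take the place of the regularity condition. Mixtures of priors also occur in the uniqueness proof of [7]. Convexity and closedness of sets of Girsanov densities go back to Beneš [1] and to Duncan and Varaiya [4]. We obtain both at once by taking the product of density and drift as the variable, a known device used for example in [3].

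One assertion of [6] has to be corrected. Just before Theorem 3.3 there, the conditional law of the signal is said to be Gaussian, and its conditional covariance is identified with the unconditional error covariance. We prove the theorem with the conditional covariance in the gain. Proposition 4.2 shows that the identification can fail, and that the theorem would be false with a deterministic gain. That proposition is not used in the proof of the main results.

Section 2 states the problem and Section 3 proves the main results. Section 4 contains the classical filtering theorem and the counterexample.

## 2 Problem formulation

Let $w$ and $v$ be independent Brownian motions of dimensions $n$ and $d$ on a complete probability space $(\Omega,\mathcal F,P)$. Let $\mathbb F=(\mathcal F_s)_{s\le T}$ be their augmented filtration, with $\mathcal F=\mathcal F_T$. Their covariance rates $Q_s$ and $R_s$ are deterministic, measurable and bounded, and $R$ is uniformly positive definite. We write $E$ for expectation under $P$ and $\|\cdot\|$ for the Euclidean norm. For vectors, $|\cdot|$ and $\le$ are understood componentwise.

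The signal and the observation satisfy

$$
\begin{cases}
dx_s=(F_sx_s+f_s)\,ds+dw_s,\\
dm_s=(G_sx_s+g_s)\,ds+dv_s,
\end{cases}\tag{2.1}
$$

where $x_0\in\mathbb R^n$ is constant, $m_0=0$, and $F,G,f,g$ are deterministic, bounded and continuous. Let $\mathcal Z_s$ be $\sigma(m_r:r\le s)$ augmented by the null sets.

Fix $\mu\in\mathbb R^n$ with $\mu\ge0$. Let $\Theta$ be the set of $\mathbb F$-progressive processes $\theta$ with $|\theta_s|\le\mu$. To realize these drifts by changes of measure, we assume that there is a bounded measurable deterministic matrix function $A$ with

$$Q_sA_sy=y\qquad\text{whenever }|y|\le\mu .$$

The Girsanov formula in [6] is the case $A=I$, and it presupposes this identity. If $Q$ is uniformly positive definite, one can take $A=Q^{-1}$.

Put $B_s=\int_0^sA_r^\top dw_r$. For a bounded progressive $\theta$, the equation

$$d\rho_s=\rho_s\,\theta_s^\top dB_s,\qquad \rho_0=1,\tag{2.2}$$

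has the unique solution

$$\rho^\theta_s=\exp\Big(\int_0^s\theta_r^\top dB_r-\frac12\int_0^s\theta_r^\top A_r^\top Q_rA_r\theta_r\,dr\Big).$$

It is a positive martingale by Novikov's criterion. Define $dP^\theta=\rho_T^\theta\,dP$ and $\mathcal P=\{P^\theta:\theta\in\Theta\}$, and write $E^\theta$ for expectation under $P^\theta$. By Girsanov's theorem, $w^\theta=w-\int_0^\cdot\theta_s\,ds$ and $v$ are independent $\mathbb F$-Brownian motions under $P^\theta$, with covariance rates $Q$ and $R$. The signal equation becomes

$$dx_s=(F_sx_s+f_s+\theta_s)\,ds+dw_s^\theta.\tag{2.3}$$

Let $c$ be an upper bound for $y^\top A_s^\top Q_sA_sy$ over $|y|\le\mu$ and $s\le T$. For $\theta\in\Theta$ and $p\in\{2,-1\}$ we have $(\rho^\theta_s)^p\le e^{cT}\rho_s^{p\theta}$. Hence

$$E[(\rho_s^\theta)^2]\le e^{cT},\qquad E[(\rho_s^\theta)^{-1}]\le e^{cT}.\tag{2.4}$$

Under $P$ the process $x$ is Gaussian with bounded mean and covariance. By (2.4) and the Cauchy–Schwarz inequality, $\sup_{s\le T}E^\theta\|x_s\|^p<\infty$ for all $p\ge1$.

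Fix $t\in[0,T]$ and $\epsilon\in(0,1)$. Let $\mathcal K_t$ be the space of $\mathcal Z_t$-measurable elements of $L^{2+\epsilon}(P;\mathbb R^n)$, and define the sublinear operator $\mathcal E=\sup_{\theta\in\Theta}E^\theta$. The robust problem is to find $\hat x_t\in\mathcal K_t$ such that

$$\mathcal E\|x_t-\hat x_t\|^2=\inf_{\zeta\in\mathcal K_t}\mathcal E\|x_t-\zeta\|^2.\tag{2.5}$$

## 3 Main results

**Lemma 3.1.** *The set $\mathcal D=\{\rho_T^\theta:\theta\in\Theta\}$ is convex and weakly compact in $L^2(P)$.*

**Proof.** Let $\mathcal H$ be the Hilbert space of progressive $\mathbb R^n$-valued processes in $L^2(ds\otimes dP)$. For $z\in\mathcal H$ put $M^z_s=1+\int_0^sz_r^\top dB_r$. By the Itô isometry, the affine maps $z\mapsto M^z\in L^2(ds\otimes dP)$ and $z\mapsto M_T^z\in L^2(P)$ are continuous. Therefore

$$\mathcal C=\{z\in\mathcal H:\ -M^z\mu\le z\le M^z\mu\quad ds\otimes dP\text{-a.e.}\}$$

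is closed and convex.

If $\theta\in\Theta$ and $z=\rho^\theta\theta$, then $M^z=\rho^\theta$ and $z\in\mathcal C$. Conversely, let $z\in\mathcal C$. Set $\theta=z/M^z$ on $\{M^z>0,\ |z|\le M^z\mu\}$ and $\theta=0$ elsewhere, so that $\theta\in\Theta$. The constraint forces $z=0$ a.e. on $\{M^z\le0\}$, so $z=M^z\theta$ a.e. Thus $M^z$ solves (2.2) and equals $\rho^\theta$.

It follows that $\mathcal C=\{\rho^\theta\theta:\theta\in\Theta\}$. This set is bounded by (2.4), hence weakly compact. The set $\mathcal D$ is its image under the continuous affine map $z\mapsto M^z_T$. $\square$

For $\rho\in\mathcal D$ define

$$\zeta_\rho=\frac{E[\rho x_t\mid\mathcal Z_t]}{E[\rho\mid\mathcal Z_t]},\qquad V(\rho)=E\big[\rho\|x_t-\zeta_\rho\|^2\big].$$

By Bayes' formula, $\zeta_\rho$ is the conditional mean of $x_t$ under $\rho\,dP$. So every $\mathcal Z_t$-measurable $\zeta$ satisfies

$$E\big[\rho\|x_t-\zeta\|^2\big]=V(\rho)+E\big[\rho\|\zeta-\zeta_\rho\|^2\big],\tag{3.1}$$

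where both sides may be infinite. The Cauchy–Schwarz and Jensen inequalities give

$$\big(E\|\zeta_\rho\|^4\big)^2\le E[\rho^{-1}]\,E\big[\rho\|\zeta_\rho\|^8\big]\le e^{cT}E\big[\rho\|x_t\|^8\big]<\infty.\tag{3.2}$$

In particular $\zeta_\rho\in\mathcal K_t$. We call $\theta^*\in\Theta$ *least favorable* if $\rho_T^{\theta^*}$ maximizes $V$ on $\mathcal D$.

**Theorem 3.2.** *For the given $t\in[0,T]$, a least favorable $\theta^*$ exists. For every such $\theta^*$, the conditional mean $\hat x_t=E^{\theta^*}[x_t\mid\mathcal Z_t]$ satisfies*

$$E^\theta\|x_t-\hat x_t\|^2\le E^{\theta^*}\|x_t-\hat x_t\|^2\qquad\text{for all }\theta\in\Theta.\tag{3.3}$$

*It is the almost surely unique solution of (2.5), and*

$$\inf_{\zeta\in\mathcal K_t}\ \sup_{\theta\in\Theta}E^\theta\|x_t-\zeta\|^2=\inf_{\zeta\in\mathcal K_t}E^{\theta^*}\|x_t-\zeta\|^2.\tag{3.4}$$

**Proof.** By (3.1) and (3.2), $V(\rho)$ is the infimum of $E[\rho\|x_t-\zeta\|^2]$ over the $\mathcal Z_t$-measurable $\zeta\in L^4(P)$. Each of these expressions is a continuous linear functional of $\rho\in L^2(P)$. Hence $V$ is weakly upper semicontinuous, and by Lemma 3.1 it attains its maximum $V^*$.

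Let $\rho^*=\rho_T^{\theta^*}$ be any maximizer. Take $\rho\in\mathcal D$ and $0<\lambda<1$. Write $\zeta_\lambda$ for the conditional mean associated with $(1-\lambda)\rho^*+\lambda\rho\in\mathcal D$. Maximality and (3.1) give

$$
\begin{aligned}
V^*&\ge(1-\lambda)E\big[\rho^*\|x_t-\zeta_\lambda\|^2\big]+\lambda E\big[\rho\|x_t-\zeta_\lambda\|^2\big]\\
&\ge(1-\lambda)V^*+\lambda E\big[\rho\|x_t-\zeta_\lambda\|^2\big].
\end{aligned}
$$

Thus $E[\rho\|x_t-\zeta_\lambda\|^2]\le V^*$. Since $E[\rho^*\mid\mathcal Z_t]>0$ almost surely,

$$\zeta_\lambda=\frac{(1-\lambda)E[\rho^*x_t\mid\mathcal Z_t]+\lambda E[\rho x_t\mid\mathcal Z_t]}{(1-\lambda)E[\rho^*\mid\mathcal Z_t]+\lambda E[\rho\mid\mathcal Z_t]}\longrightarrow\hat x_t\qquad\text{a.s. as }\lambda\downarrow0 .$$

Fatou's lemma yields $E[\rho\|x_t-\hat x_t\|^2]\le V^*$, which is (3.3).

Consequently $\mathcal E\|x_t-\hat x_t\|^2=V^*$. On the other hand, by (3.1), every $\mathcal Z_t$-measurable $\zeta$ satisfies

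$$\mathcal E\|x_t-\zeta\|^2\ge E^{\theta^*}\|x_t-\zeta\|^2=V^*+E^{\theta^*}\|\zeta-\hat x_t\|^2 .$$

As $\hat x_t\in\mathcal K_t$ and $P^{\theta^*}\sim P$, this proves optimality and uniqueness. It also shows that both sides of (3.4) equal $V^*$. $\square$

For any drift $\theta^*\in\Theta$, the right side of (3.4) is $V(\rho_T^{\theta^*})$. So the drifts satisfying (3.4), which are those considered in [6], are exactly the least favorable ones. Fix one of them and set, for $s\in[0,T]$,

$$\hat x_s=E^{\theta^*}[x_s\mid\mathcal Z_s],\qquad \hat\theta_s=E^{\theta^*}[\theta^*_s\mid\mathcal Z_s],\qquad \Gamma_s=E^{\theta^*}[(x_s-\hat x_s)(x_s-\hat x_s)^\top\mid\mathcal Z_s].$$

We use optional versions of these processes. The conditional covariance $\Gamma_s$ is denoted by $P_s$ in [6].

**Theorem 3.3.** *With these coefficients $\hat\theta$ and $\Gamma$, the process $\hat x$ is the unique solution starting from $x_0$ of*

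$$
\begin{cases}
d\hat x_s=(F_s\hat x_s+f_s+\hat\theta_s)\,ds+\Gamma_sG_s^\top R_s^{-1}\,d\hat I_s,\\
d\hat I_s=dm_s-(G_s\hat x_s+g_s)\,ds,\qquad \hat I_0=0 .
\end{cases}\tag{3.5}
$$

*Under $P^{\theta^*}$, the process $\hat I$ is a $(\mathcal Z_s)$-Brownian motion with covariance rate $R$. The value of the solution at the given time $t$ is the optimal estimator for (2.5).*

**Proof.** By (2.3), Theorem 4.1 applies under $P^{\theta^*}$ to each component of $x$, with $h=Gx+g$. The conditional covariance of $x_s$ and $h_s$ is $\Gamma_sG_s^\top$. This gives (3.5) and the assertion about $\hat I$.

The difference $\delta$ of two solutions satisfies the pathwise linear equation $\delta'=(F-\Gamma G^\top R^{-1}G)\delta$ with $\delta_0=0$. Its coefficient is almost surely integrable, so $\delta=0$. Optimality is Theorem 3.2. $\square$

This completes the proof of the main result. The equation for the error covariance follows from it.

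**Corollary 3.4.** *Put $e_s=x_s-\hat x_s$, $\bar\Gamma_s=E^{\theta^*}[\Gamma_s]$ and $H_s=G_s^\top R_s^{-1}G_s$. Then $\bar\Gamma$ is absolutely continuous, $\bar\Gamma_0=0$, and for almost every $s$*

$$\bar\Gamma_s'=F_s\bar\Gamma_s+\bar\Gamma_sF_s^\top+E^{\theta^*}\big[e_s\theta_s^{*\top}+\theta_s^*e_s^\top\big]-E^{\theta^*}[\Gamma_sH_s\Gamma_s]+Q_s.\tag{3.6}$$

**Proof.** Subtracting (3.5) from (2.3) gives

$$de=\big((F-\Gamma H)e+\theta^*-\hat\theta\big)\,ds+dw^{\theta^*}-\Gamma G^\top R^{-1}dv .$$

Apply Itô's formula to $ee^\top$. Since $e$ and $\Gamma$ have bounded moments of every order, the stochastic integrals have mean zero. Now take expectations, using $E^{\theta^*}[e_s\mid\mathcal Z_s]=0$ and $E^{\theta^*}[e_se_s^\top\mid\mathcal Z_s]=\Gamma_s$. The term $E^{\theta^*}[\Gamma H\Gamma]$ appears with coefficient $-2$ from the drift and $+1$ from the quadratic variation. This gives (3.6). $\square$

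**Remark 3.5.** When $\Gamma$ is deterministic, (3.6) is the Riccati equation (3.6) of [6], with the cross term written symmetrically. In general, (3.5) and (3.6) do not form a closed system. As in [6], the drift $\theta^*$ is chosen for the given $t$, and optimality is asserted at that time.

## 4 Appendix

We first state the classical filtering equation in the form used above. It concerns one fixed probability measure.

**Theorem 4.1** (Fujisaki, Kallianpur and Kunita [5]; see also [10, Theorem 8.1]). *On a filtered probability space satisfying the usual conditions, let $v$ be a Brownian motion whose covariance rate $R$ is deterministic, bounded and uniformly positive definite. Let*

$$m_s=\int_0^sh_r\,dr+v_s,\qquad \xi_s=\xi_0+\int_0^s\alpha_r\,dr+N_s .$$

*Here $\xi_0$ is a real constant, $h$ and $\alpha$ are progressive, and $N$ is a continuous square integrable martingale with $N_0=0$ and $\langle N,v\rangle=0$. Assume that $\sup_{s\le T}E[\xi_s^4+\alpha_s^2+\|h_s\|^4]<\infty$. Let $\pi$ denote optional projection onto the augmented filtration of $m$.*

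*Then $I=m-\int_0^\cdot\pi_r(h)\,dr$ is a Brownian motion in that filtration, with covariance rate $R$, and*

$$d\pi_s(\xi)=\pi_s(\alpha)\,ds+\big(\pi_s(\xi h)-\pi_s(\xi)\pi_s(h)\big)^\top R_s^{-1}\,dI_s .$$

The references use standard observation noise. The form above follows on replacing $m$ by $\int R^{-1/2}dm$, which generates the same filtration.

The next proposition justifies the correction mentioned in the introduction.

**Proposition 4.2.** *Let $n=d=1$, $F=f=g=0$, $G=Q=R=A=1$, $x_0=0$, $\mu>0$ and $0<t\le T$. For every least favorable $\theta^*$, the following hold.*

*(a) For some $s\le t$, the conditional law of $x_s$ given $\mathcal Z_s$ under $P^{\theta^*}$ is non-Gaussian with positive probability.*

*(b) On $[0,t]$, the process $\Gamma$ is not $ds\otimes dP$-a.e. equal to a deterministic function.*

*(c) If $\Gamma$ is replaced in (3.5) by a bounded measurable deterministic function, the solution at time $t$ is not optimal for (2.5).*

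**Proof.** We first show that

$$V^*>\tanh t.\tag{4.1}$$

Under $P$, the Kalman–Bucy filter is $d\bar x_s=\tanh(s)\,(dm_s-\bar x_s\,ds)$ with $\bar x_0=0$. Hence

$$x_t-\bar x_t=\frac1{\cosh t}\int_0^t(\cosh s\,dw_s-\sinh s\,dv_s),\qquad V(1)=\tanh t .$$

Under the constant drift $\theta\equiv\mu$, this error has the same variance and has mean $\mu\tanh t\ne0$. By (3.3), the drift $0$ cannot be least favorable. This proves (4.1).

From now on we work under $P^{\theta^*}$. Since $|x_s-w_s^{\theta^*}|\le\mu T$, Theorem 4.1 applies to $e^{ux}$ for $u\in\mathbb R$ and to every power $x^k$. In particular, their projections are continuous, and so is $\Gamma$.

(a) Suppose that the conditional law is almost surely Gaussian for every $s\le t$. For $u>0$ put $Y_s=\pi_s(e^{ux})$. Then

$$Y_s=\exp\big(u\hat x_s+\tfrac12u^2\Gamma_s\big),\qquad \pi_s(xe^{ux})=(\hat x_s+u\Gamma_s)Y_s .$$

Theorem 4.1 gives

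$$dY_s=Y_s\big[(ub_s^u+\tfrac12u^2)\,ds+u\Gamma_s\,d\hat I_s\big],\qquad b_s^u=\frac{\pi_s(\theta^*e^{ux})}{Y_s}\in[-\mu,\mu].$$

By Itô's formula for $\log Y$,

$$u\hat x_s+\frac{u^2}2\Gamma_s=u\int_0^sb_r^u\,dr+u\int_0^s\Gamma_r\,d\hat I_r+\frac{u^2}2\int_0^s(1-\Gamma_r^2)\,dr .$$

Divide by $u^2$ and let $u\to\infty$ through the integers. We obtain $\Gamma_s=\int_0^s(1-\Gamma_r^2)\,dr$, so $\Gamma_s=\tanh s$ on $[0,t]$. Then $V^*=\bar\Gamma_t=\tanh t$, contradicting (4.1).

(b) Suppose that $\Gamma$ is a.e. deterministic on $[0,t]$. By continuity it equals $\bar\Gamma$ there, so it has finite variation by Corollary 3.4.

Let $a_k=\pi(x^k)$ be the conditional moments. The conditional cumulants $\kappa_k$ are the polynomials in these moments defined by the formal power series

$$a(u)=\sum_{k\ge0}a_k\frac{u^k}{k!},\qquad \log a(u)=\sum_{k\ge1}\kappa_k\frac{u^k}{k!}.$$

By Theorem 4.1, the coefficient of $d\hat I$ in $da_k$ is $a_{k+1}-a_1a_k$. In Itô's formula, such coefficients obey the ordinary chain rule. So the coefficient of $d\hat I$ in $d\log a(u)$, computed separately for each power of $u$, is

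$$\frac{a'(u)-a_1a(u)}{a(u)}=\sum_{k\ge1}\kappa_{k+1}\frac{u^k}{k!}.$$

That is, the local martingale part of $\kappa_k$ is $\int\kappa_{k+1}\,d\hat I$.

If $\kappa_k$ has finite variation on $[0,t]$, then $\int_0^t\kappa_{k+1}^2\,ds=0$, and by continuity $\kappa_{k+1}$ vanishes on $[0,t]$. Starting from $\kappa_2=\Gamma$, induction gives $\kappa_k=0$ on $[0,t]$ for all $k\ge3$. A Gaussian law is determined by its moments, so this contradicts (a).

(c) Let $p$ be the deterministic function, and let $y$ solve $dy_s=\hat\theta_s\,ds+p_s(dm_s-y_s\,ds)$ with $y_0=0$. Then

$$d(\hat x_s-y_s)=-p_s(\hat x_s-y_s)\,ds+(\Gamma_s-p_s)\,d\hat I_s .$$

By the Itô isometry and (b),

$$E^{\theta^*}\big[(\hat x_t-y_t)^2\big]=\int_0^te^{-2\int_s^tp_r\,dr}\,E^{\theta^*}\big[(\Gamma_s-p_s)^2\big]\,ds>0 .$$

The uniqueness in Theorem 3.2 shows that $y_t$ is not optimal. $\square$
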